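# The Exact Rank of Toeplitz Eigenmatrices at the Center of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank principal eigenmatrix analysis assumes that an eigenvector becomes a low-rank matrix when it is reshaped. The assumption is motivated by circulant matrices, where the rank is one, and by simulations with Toeplitz matrices. We determine the rank for the Gaussian symmetric Toeplitz matrix of order $d=p^2$ at the center of its spectrum. There the $p\times p$ eigenmatrices have numerical rank $p^{1/2+o(1)}$. The reason is that the power spectrum of such an eigenvector has dimension exactly $1/2$ at every polynomial scale, and in particular occupies $d^{1/2+o(1)}$ frequencies. This is the value predicted by the work of Bogomolny and Giraud. The proof rests on an identity that expresses each entry of the inverse matrix through a second copy of the model.

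## 1 Introduction

Principal component analysis in high dimensions relies on structural assumptions about eigenvectors, most often sparsity. Balasubramanian, Chen, Fan and Wu (2019) point out that little is known about when such assumptions are true. They propose to reshape an eigenvector into a matrix, called an *eigenmatrix*, and to assume that this matrix has low rank. Their evidence comes from translation-invariant models.

**Example 1 (Circulant Matrix).** A circulant matrix has a basis of eigenvectors $(1,z,\dots,z^{d-1})^\top$. Each occupies one frequency and reshapes into a matrix of rank one.

**Example 2 (Toeplitz Matrix).** For Toeplitz covariances, Balasubramanian et al. observe numerically that the top eigenmatrix has very low rank. When the spectral density is fixed and smooth, the dominant eigenvectors are governed by its peaks; see arXiv:2612.41330 for recent results. A Toeplitz matrix with independent entries has white noise in place of a spectral density, and that theory does not apply.

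For the random Toeplitz matrix $T$ there are conflicting predictions. Sen and Virág (2013, Conjecture 2) conjectured that every eigenvector occupies $d^{o(1)}$ frequencies, which would give eigenmatrices of rank $d^{o(1)}$. Bogomolny and Giraud (2021) found fractal eigenvectors numerically. Their heuristics give level compressibility $\chi=1/2$ in each symmetry class. Together with the conjectured relation $D_1+\chi=1$ (Bogomolny and Giraud, 2011), this predicts an information dimension $D_1=1/2$.

In Fourier space, $T$ has couplings of size $1/|k-l|$. This is the critical decay for power-law band matrices (Mirlin et al., 1996; see Fan, Yang and Yin, 2026, for rigorous work on that family). Fractal exponents are known rigorously for the mean-field Rosenzweig–Porter model (von Soosten and Warzel, 2019; Fyodorov, Shcherbina and Shcherbina, 2026). To our knowledge, no exact exponent has been proved for Toeplitz matrices.

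In this paper we find the exact exponents for the $O(\sqrt d)$ eigenvectors of $T$ whose eigenvalues are closest to zero. These are the leading principal components of the covariance matrix $T^{-2}$. Almost all of them, including the first, have Fourier dimension $1/2$ and eigenmatrix rank $p^{1/2+o(1)}$. So the low-rank assumption holds, but the rank is a power of the dimension.

**Organization:** §2 describes the model and rewrites it in terms of polynomials. §3 proves the basic identity and states the main theorem. §4 discusses what remains open. Appendix A contains the full proof.

**Notation:** $\|X\|$, $\|X\|_F$ and $s_1(X)\ge s_2(X)\ge\cdots$ denote the operator norm, the Frobenius norm and the singular values. Limits are taken as $d\to\infty$. For nonnegative random variables, $X\preceq Y$ means that $\mathbb P(X>d^{\varepsilon}Y)\to0$ for every $\varepsilon>0$.

**Definition 1.1 (Numerical rank).** Let $d=pq$. For a unit vector $u=(u_0,\dots,u_{d-1})$, let $\mathrm{mat}(u)$ be the $p\times q$ matrix $(u_{s+pt})_{0\le s<p,\,0\le t<q}$. For $\tau\in(0,1)$, let $\mathrm{rank}_\tau(u)$ be the least $k$ with $\sum_{i\le k}s_i(\mathrm{mat}(u))^2\ge\tau$.

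**Definition 1.2 (Power spectrum).** Put $\hat u_k=(2d)^{-1/2}\sum_s u_se^{-\mathrm i\pi ks/d}$ for $k\in\mathbb Z/2d$. The power spectrum of $u$ is the probability measure $\mu_u(k)=\sum_{l\in\{k,-k\}}|\hat u_l|^2$ on $\{0,\dots,d\}$. Let $\mathrm{supp}_\tau(u)$ be the least size of a set of $\mu_u$-mass at least $\tau$.

## 2 Toeplitz Eigenmatrix Analysis

### 2.1 The Model and The Problem

Let $T=(t_{|i-j|})_{0\le i,j<d}$, where the $t_i$ are independent standard Gaussians. Its spectrum is almost surely simple. List its unit eigenvectors $u^{(1)},u^{(2)},\dots$ by increasing absolute value of the eigenvalue.

If $y$ solves the autoregression $Ty=\epsilon$ with white noise $\epsilon$, then $y$ has covariance $\bar A=T^{-2}$. Thus $u^{(j)}$ is the $j$-th principal component of $y$, and $\mathrm{mat}(u^{(1)})$ is the principal eigenmatrix. The problem is to determine $\mathrm{rank}_\tau(u^{(j)})$ and $\mathrm{supp}_\tau(u^{(j)})$.

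### 2.2 A Polynomial Representation

We may replace $t_0$ by $\sqrt2\,t_0$, because the original law has density at most $\sqrt2$ with respect to the new one. The circulant embedding of Sen and Virág (2013, §1.1) then gives
$$u^\top Tu=\sqrt{2d}\,\sum_{k=0}^d\phi_k\,\mu_u(k).$$
The $\phi_k$ are independent centered Gaussians. They have variance $1$, except that $\phi_0$ and $\phi_d$ have variance $2$.

Each eigenvector is symmetric or antisymmetric under reversal of the coordinates. Fix one of these two classes, and let $N$ be its dimension. Put $\theta_k=\pi k/d$ and $x_k=\cos\theta_k$. Within the class, $\hat u_k$ is a fixed phase times $\gamma(\theta_k)f(x_k)$, where $f$ ranges over the real polynomials of degree less than $N$. Here $\gamma$ is $1$ or $\sin\theta$ for odd $d$, and $\cos(\theta/2)$ or $\sin(\theta/2)$ for even $d$.

Call $k\in\{0,\dots,d\}$ a *site* if $\gamma(\theta_k)\ne0$. In all four cases there are exactly $2N$ sites. Let $\mathbf x$ be the list of their nodes $x_k$, and put $w_k=\prod_{l\ne k}|x_k-x_l|^{-1}$, the product being over sites.

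The polynomial $\prod_{k=0}^d(\cos\theta-x_k)$ is a multiple of $\sin\theta\sin d\theta$. Hence $w_k$ is proportional to $\gamma(\theta_k)^2$, with an extra factor $1/2$ when $k\in\{0,d\}$. The class is therefore isometric to
$$\mathcal V=\big\{(\sqrt{w_k}\,f(x_k))_k:\ \deg f<N\big\}\subset\mathbb R^{2N},$$
by a map $u\mapsto\psi$ with $\mu_u(k)=\psi_k^2$.

Let $P$ be the orthogonal projection onto $\mathcal V$ and let $\Phi=\mathrm{diag}(\phi)$. Then $T/\sqrt{2d}$ becomes the operator $P\Phi P$ on $\mathcal V$. The *Green matrix* $G$ is its inverse, extended by zero on $\mathcal V^\perp$. Each entry $P_{kl}$ is a combination of Dirichlet kernels at $\theta_k\pm\theta_l$, so $|P_{kl}|\le C/|k-l|$.

## 3 Theoretical Analysis of the Eigenmatrices

Our first result is an exact formula for $G$. For a decreasing list of nodes $\mathbf y=(y_1,\dots,y_{2n})$, define
$$\alpha_i=\prod_{k\ne i}|y_i-y_k|^{-(-1)^{i-k}},\qquad V_{ij}=\frac{\sqrt{\alpha_i\alpha_j}}{y_i-y_j}\quad(i\text{ odd},\ j\text{ even}),$$
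$$\Gamma(\mathbf y)=\tfrac12\sum_{i<j}(-1)^{i-j}\log|y_i-y_j|.$$
For $\xi\in\mathbb R^{2n}$, let $\Xi_o$ and $\Xi_e$ be the diagonal matrices of its odd and even entries, and put
$$D(\mathbf y,\xi)=\det(\Xi_o+V\Xi_eV^\top),\qquad Z(\mathbf y,\xi)=e^{\Gamma(\mathbf y)}|D(\mathbf y,\xi)|.$$
For sites $a\ne b$, let $\mathbf x^{ab}$ be $\mathbf x$ with $x_a$ and $x_b$ deleted. Let $\phi^{ab}$ be $\phi$ with $\phi_a$ and $\phi_b$ deleted and all entries between them negated.

**Proposition 1.** *For sites $a\neq b$,*
$$|G_{ab}|=|x_a-x_b|^{-1/2}\ \frac{Z(\mathbf x^{ab},\phi^{ab})}{Z(\mathbf x,\phi)}.\tag{1}$$

*Proof.* Let $\mathsf K(\mathbf y,\xi)=\big(\sum_kw_k\xi_ky_k^{r+s}\big)_{0\le r,s<n}$, with $w_k$ computed from $\mathbf y$. Let $\Delta(\mathbf y)=\prod_{i<j}|y_i-y_j|$.

Change from monomials to the basis $L_i/\sqrt{w_i}$, where the $L_i$ are the Lagrange polynomials of the odd nodes. Up to row and column signs, $\sqrt{w_j/w_i}\,L_i(y_j)=V_{ij}$. Therefore
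$$|\det\mathsf K(\mathbf y,\xi)|=\frac{|D(\mathbf y,\xi)|}{\prod_{i\text{ odd},\,j\text{ even}}|y_i-y_j|}=\Delta(\mathbf y)^{-1/2}Z(\mathbf y,\xi).$$

Write $\mathsf K=\mathsf K(\mathbf x,\phi)$ and $v(x)=(1,x,\dots,x^{N-1})^\top$. Then $G_{ab}=\sqrt{w_aw_b}\;v(x_a)^\top\mathsf K^{-1}v(x_b)$. By the Cauchy–Binet formula, $v(x_a)^\top\mathrm{adj}(\mathsf K)\,v(x_b)$ is the Hankel determinant of order $N-1$ with weights $w_k\phi_k(x_k-x_a)(x_k-x_b)$. These are exactly the weights in $\mathsf K(\mathbf x^{ab},\phi^{ab})$. The formula now follows from $\Delta(\mathbf x^{ab})=\Delta(\mathbf x)\,w_aw_b\,|x_a-x_b|$. ∎

The sign changes in (1) do not affect the law of a centered Gaussian vector. The numerator is therefore another copy of the denominator on slightly displaced nodes. This suggests that $|G_{ab}|$ is typically $|a-b|^{-1/2}$, although the couplings decay like $|a-b|^{-1}$. Our main result makes this precise and draws the consequences.

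**Theorem 1.** *Fix $\varepsilon,\tau\in(0,1)$ and $C_0>0$. Let $d=pq\to\infty$ with $1\le p\le q$, and let $1\le J\le C_0\sqrt d$. With probability tending to one, all but at most $\varepsilon J$ of the vectors $u\in\{u^{(1)},\dots,u^{(J)}\}$ have the following properties.*

*(a) $d^{-\varepsilon}\sqrt p\le\mathrm{rank}_\tau(u)\le d^{\varepsilon}\sqrt p$.*

*(b) $d^{1/2-\varepsilon}\le\mathrm{supp}_\tau(u)\le d^{1/2+\varepsilon}$.*

*(c) For a set of frequencies $a$ of $\mu_u$-mass at least $1-\varepsilon$,*
$$d^{-\varepsilon}\le\frac{\mu_u([a-\ell,a+\ell])}{\sqrt{(\ell+1)/d}}\le d^{\varepsilon}\qquad\text{for all }0\le\ell\le d.\tag{2}$$

*(d) All but $\varepsilon d$ frequencies $k$ satisfy $d^{-3/2-\varepsilon}\le\mu_u(k)\le d^{-3/2+\varepsilon}$.*

*In particular, taking $J=1$, these properties hold for $u^{(1)}$.*

*Proof.* The full argument is in Appendix A. It has four steps.

1. Lemmas 3 and 4 show that displacing the nodes in (1) changes $\log Z$ by $o(\log d)$.
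2. Lemma 5 deduces a symmetry for $\delta_{ab}=\log_d(|a-b|^{1/2}|G_{ab}|)$. The difference $\delta_{ab}-\delta_{ac}$ has asymptotically the same law as $\delta_{bc}$.
3. Lemmas 6 and 7 express the local mass of a column of $G$ through three of the $\delta$'s. The symmetry makes the deviations from exponent $1/2$ orthogonal across scales. They are also Lipschitz in the scale, so they vanish.
4. Spectral averaging transfers the result to eigenvectors. A factorization of the Fourier matrix then gives the rank. ∎

**Remark 1.** For $d=p^2$, the principal eigenmatrix of $\bar A$ is well approximated at rank $p^{1/2+\varepsilon}$. Every matrix of rank at most $p^{1/2-\varepsilon}$ is asymptotically orthogonal to it. This includes the output of the rank-truncated power method of Balasubramanian et al. at such a rank, even without noise.

**Remark 2.** By (c), the entropy of $\mu_u$ is $(\frac12+o(1))\log d$, which is the statement $D_1=1/2$. Part (b) also shows that Conjecture 2 of Sen and Virág is false for Gaussian entries. Part (a) does not follow from (b), since $\sqrt d=p$ frequencies can produce a matrix of full rank. It needs the clustering in (c), together with a bound on how often the occupied frequencies coincide modulo $2q$.

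## 4 Discussion

We have determined the rank and the Fourier sparsity of Gaussian Toeplitz eigenvectors at the center of the spectrum. The theorem does not cover other energies, including the top eigenvector of $T$ itself. At a fixed energy $E\ne0$, the sign changes in (1) alter the law of $\phi-E$. We expect the exponent to depend on $E$ and to vanish at the edges, but we have not proved this.

Two other questions are left open. One is whether the exponents are the same for non-Gaussian entries $t_i$. The other is the rank when $p>q$, which together with (a) would give all tensor-train ranks of these eigenvectors.

## Appendix A: Proof of Theorem 1

We work in one symmetry class. Fix $\kappa\in(0,1/4)$, and call a site *inner* if it lies in $[\kappa d,(1-\kappa)d]$. For inner $a$ and any $k$, we have $|x_a-x_k|\asymp|a-k|/d$.

Constants may depend on $\kappa$. Since $\kappa$ is arbitrary, moving an inner site by $O(1)$ is harmless. Estimates for deterministic sites are uniform in those sites, so they also hold for random sites independent of $\phi$.

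### A.1 Averaging Over the Diagonal

Define
$$H(V,\xi)=\begin{pmatrix}\Xi_o&V\\V^\top&-\Xi_e^{-1}\end{pmatrix},\qquad\text{so that}\qquad |D|=|\det H|\prod_{j\text{ even}}|\xi_j|.$$
Suppose that $\xi_j$ is Gaussian with mean in $[-1,1]$ and variance $1$ or $2$. Then $\xi_j$ and $-1/\xi_j$ have smooth bounded densities whose scores are polynomials in $\xi_j$. Their Fisher information is uniformly bounded, so the next lemma applies to $H$.

**Lemma 1.** *Let $H$ be a fixed real symmetric matrix plus a diagonal matrix with independent entries, whose densities are smooth with bounded Fisher information. Put $\omega(x)=x\log(2+1/x)$. For fixed vectors $g,h$,*
$$\mathbb P(|g^\top H^{-1}g|>t)\le C\|g\|_{4/3}^2/t,\tag{3}$$
$$\mathbb E\left|\log\left|\frac{\det(H+gh^\top+hg^\top)}{\det H}\right|\right|\le C\,\omega\big(\|g\|_{4/3}\|h\|_{4/3}\big).\tag{4}$$

*Proof.* Let $\nu_i=|g_i|^{2/3}$ and $S=\sum_i|g_i|^{4/3}$. A Schur complement onto the support of $g$ shows that
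$$g^\top(H+s\,\mathrm{diag}\,\nu)^{-1}g=\sum_j\frac{c_j}{\lambda_j+s},\qquad c_j\ge0,\quad\sum_jc_j=S.$$
By Boole's identity, the set of $s$ where this exceeds $t$ in modulus has length $2S/t$.

Let $\mathsf p$ be the joint density of the diagonal. On each line in direction $\nu$, the maximum of $\mathsf p$ is at most half its total variation. So the probability in (3) is at most
$$\frac St\int|\partial_\nu\mathsf p|\le\frac{CS\|\nu\|_2}{t}=\frac{CS^{3/2}}t.$$

For $H'=H\pm gg^\top$, the ratio $R=\det H'/\det H$ satisfies $R=1\pm g^\top H^{-1}g$ and $1/R=1\mp g^\top H'^{-1}g$. By (3),
$$\mathbb P(|\log|R||>t)\le C\|g\|_{4/3}^2/(e^t-1).$$
Integrating gives $\mathbb E|\log|R||\le C\omega(\|g\|_{4/3}^2)$. For (4), rescale $g$ and $h$ to equal norms, and use two such updates with the vectors $(g\pm h)/\sqrt2$. ∎

Now let $V=V(\mathbf x)$. The proof of Proposition 1 shows that $\mathcal V=\{(g,V^\top g)\}$, up to signs of coordinates. For $\deg f<N$, the divided difference $\sum_k(-1)^kw_kf(x_k)^2$ vanishes, so $V$ is orthogonal. Hence $V/2$ is a block of $P$ up to signs, and
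$$|V_{ij}|\le C/|i-j|.\tag{5}$$

Put $\Sigma_a=\phi_a-1/G_{aa}$ and $\psi^a=Ge_a/G_{aa}$. By the Sherman–Morrison formula, neither depends on $\phi_a$. When $\phi_a$ is set to $\Sigma_a$, we have $P\Phi\psi^a=0$. At energy $E$, define $\Sigma_a(E)=E+\Sigma_a(\phi-E)$ and $\psi^a(E)=\psi^a(\phi-E)$.

Let $\rho_a$ be the density of $\phi_a$. Let $(\lambda_j,\psi_j)$ be the normalized eigenpairs of $P\Phi P$ on $\mathcal V$, and let $N_I$ count the eigenvalues in $I$. The next lemma uses spectral averaging (Wegner, 1981), which Sen and Virág (2011) first applied to this ensemble.

**Lemma 2.** *For $F\ge0$ depending on its last argument only through its span,*
$$\mathbb E\sum_j\psi_j(a)^2F(\phi,\lambda_j,\psi_j)=\int\mathbb E\Big[\rho_a(\Sigma_a(E))\,F\big(\phi|_{\phi_a=\Sigma_a(E)},E,\psi^a(E)\big)\Big]dE.\tag{6}$$
*Consequently $\mathbb EN_I\le Cd|I|$ and $\|G\|\preceq d$. The variables $\Sigma_a(E)$ and $\log|G_{aa}|$ are tight, uniformly in $d$, $a$ and $|E|\le1$.*

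*Proof.* Fix all entries of $\phi$ except $\phi_a$. The eigenvalues with $\psi_j(a)\neq0$ solve $\phi_a=\Sigma_a(\lambda_j)$, and $d\lambda_j=\psi_j(a)^2\,d\phi_a$. This change of variables gives (6). Summing over $a$ bounds $\mathbb EN_I$, and hence $\|G\|$.

Suppose that $a$ has odd position in $\mathbf x$. Then $G_{aa}=(H^{-1})_{aa}$, so $\Sigma_a=g^\top\tilde H^{-1}g$. Here $\tilde H$ omits row and column $a$, and $g$ is the omitted column off the diagonal. By (5), $\|g\|_{4/3}\le C$, and (3) gives tightness. The same argument applies to $\phi-E$. For even positions, exchange the two parities, using that $V$ is orthogonal.

Finally, $1/G_{aa}=\phi_a-\Sigma_a$, and $\phi_a$ has bounded density and is independent of $\Sigma_a$. ∎

### A.2 The Perturbation Theorem for the Nodes

In this subsection, $\mathbf y$ and $\mathbf y'$ are each obtained from $\mathbf x$ by deleting two inner sites. Given a nonempty set of at most four indices, called *breaks*, let $r_i$ be one plus the distance from $i$ to the nearest break.

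**Lemma 3.** *Let $V$ and $V'$ have bounded entries and be row and column rescalings of $(1/(y_i-y_j))$ and $(1/(y_i'-y_j'))$. Suppose that $|V_{ij}-V'_{ij}|\le C/(r_ir_j)$. Then, for independent Gaussian $\xi_i$ as above,*
$$\mathbb E\left|\log\left|\frac{\det H(V',\xi)}{\det H(V,\xi)}\right|\right|\le C(\log\log d)^3.$$

*Proof.* We write $V'-V$ as a sum of $O(d^2)$ matrices $gh^\top$ and apply (4) to one at a time. Call $\|g\|_{4/3}\|h\|_{4/3}$ the *cost* of such a term.

Partition the indices into intervals $I$ on which $r_i\asymp r_I$ and $|I|\asymp r_I^{4/5}$. Neighboring intervals have comparable lengths. Put $L=\log^{10}d$. There are three kinds of blocks $I\times I'$.

*Blocks with $r_I,r_{I'}\le L$.* Use one term per entry. The total contribution to (4) is at most
$$C\sum_{r_i,r_j\le CL}\omega\big(C/(r_ir_j)\big)=O(\log^3L).$$

*Other blocks with $I,I'$ equal or adjacent.* Again use one term per entry. The total cost is at most $C\sum_{r_i\ge L/C}r_i^{-6/5}=O(L^{-1/5})$.

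*The remaining blocks.* The spacings of $\cos(\pi k/d)$ are comparable on adjacent intervals of comparable length, on average over each interval. So the nodes of $I'$ are separated from those of $I$ by a fixed multiple of the diameter of the latter. As in the multipole method (Greengard and Rokhlin, 1987), expand the Cauchy kernel in a geometric series about the center of $I$.

The block of $V'-V$ then has rank $O(\log d)$, up to an entrywise error $d^{-10}$ that we treat entry by entry. Apply the singular value decomposition to the low-rank part, and use $\|g\|_{4/3}\le|I|^{1/4}\|g\|_2$. The block costs at most
$$C\sqrt{\log d}\ \frac{|I|^{3/4}}{r_I}\,\frac{|I'|^{3/4}}{r_{I'}}.$$
Since $|I|^{3/4}/r_I\asymp\sum_{i\in I}r_i^{-6/5}$, these costs sum to $O(\sqrt{\log d}\,L^{-1/5})$.

We have $\omega(x)\le Cx\log d+d^{-3}$. The last two kinds of blocks therefore contribute $o(1)$. ∎

Fix a list $\mathbf x^*=\mathbf x^{c_*,c_*+1}$ with $c_*=\lfloor d/2\rfloor$.

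**Lemma 4.** *For inner sites $a\ne b$ and $c$,*
$$\log|G_{c,c+1}|=o_{\mathbb P}(\log d),\qquad\log Z(\mathbf x^{ab},\phi^{ab})=\log Z(\mathbf x^*,\phi^{ab})+o_{\mathbb P}(\log d).$$

*Proof.* In both parts we establish
$$\Big|\log\frac{V'_{ij}}{V_{ij}}\Big|\le C\min\Big\{\frac1{r_i}+\frac1{r_j},\ \sum_{k=\min(i,j)}^{\max(i,j)}r_k^{-2}\Big\}.\tag{7}$$
The right side is at most $C\min\{1,|i-j|/(r_ir_j)\}$. To see this, use the second bound when $|i-j|\le\frac12\max(r_i,r_j)$, and the first bound otherwise. Thus, if $V$ satisfies (5), then so does $V'$, and Lemma 3 applies.

*Adjacent sites.* Let $\mathbf y=\mathbf x^{c,c+1}$, with a break at the gap. Let $V'=V(\mathbf y)$, and let $V$ be the corresponding submatrix of $V(\mathbf x)$. Put
$$A_i=\log\frac{|y_i-x_c|}{|y_i-x_{c+1}|}.$$
Then $|A_i|\le C/r_i$ and $|A_{i+1}-A_i|\le C/r_i^2$. The definitions give $2\log(V'_{ij}/V_{ij})=\pm(A_i-A_j)$, which proves (7). They also give
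$$\Gamma(\mathbf x)-\Gamma(\mathbf y)=-\tfrac12\log|x_c-x_{c+1}|\pm\tfrac12\sum_i(-1)^iA_i,$$
and the last sum is $O(1)$. By (1), $|G_{c,c+1}|\asymp|D(\mathbf y,\phi^{c,c+1})/D(\mathbf x,\phi)|$.

By Lemma 3, we may replace $V'$ by $V$ in this ratio. What remains is the effect of deleting two rows and columns from $H$, and one Gaussian factor. Each deletion divides the determinant by a diagonal entry minus an independent term $g^\top\tilde H^{-1}g$ with $\|g\|_{4/3}\le C$. As in Lemma 2, the logarithm of its modulus is tight. This proves the first claim, and it shows that $V(\mathbf x^*)$ satisfies (5).

*General sites.* Let $\mathbf y=\mathbf x^*$ and $\mathbf y'=\mathbf x^{ab}$, and write $y_i=x_{n_i}$ and $y'_i=x_{n'_i}$. The breaks are the indices $i$ with $n_{i+1}-n_i\ne1$ or $n'_{i+1}-n'_i\ne1$. The displacement $n_i'-n_i$ is bounded and constant between breaks. It is zero before the first break and after the last.

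Put
$$Q(s,t)=\log\frac{|\cos(\pi s/d)-\cos(\pi t/d)|}{|s-t|},\qquad F_{ij}=\log\frac{|n_i'-n_j'|}{|n_i-n_j|}+Q(n_i',n_j')-Q(n_i,n_j).$$
We extend $Q$ to the diagonal by continuity, read the first term of $F_{ii}$ as zero, and set $F_{ij}=0$ when neither node moves. For $i\ne j$, we have $F_{ij}=\log(|y_i'-y_j'|/|y_i-y_j|)$. Let $\Omega_{ij}=F_{i+1,j+1}-F_{i+1,j}-F_{i,j+1}+F_{ij}$. We claim that
$$\max_j|F_{ij}|+\sum_j|F_{i,j+1}-F_{ij}|\le\frac C{r_i},\qquad\sum_j|\Omega_{ij}|\le\frac C{r_i^2}.\tag{8}$$

The first term of $F_{ij}$ vanishes unless a break separates $i$ and $j$, and then $|i-j|\gtrsim r_i$. Away from breaks, its value, first difference and mixed difference are $O(|i-j|^{-1})$, $O(|i-j|^{-2})$ and $O(|i-j|^{-3})$. At a break, the last two bounds become $O((1+|i-j|)^{-1})$ and $O((1+|i-j|)^{-2})$.

The derivatives of $Q$ of order $m\ge1$ are $O(d^{-m})$ when one argument is inner. So the $Q$ terms obey the same bounds with $d$ in place of $|i-j|$. Summing over $j$ proves (8).

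Now put $A_i=\sum_k(-1)^kF_{ik}$. For $i$ odd and $j$ even,
$$2\log(V'_{ij}/V_{ij})=(F_{ii}+F_{jj}-2F_{ij})+(A_i-A_j).$$
The first estimate in (8) gives the first bound in (7). The second bound follows from the identities
$$A_{i+1}-A_i=\sum_{k\text{ odd}}\Omega_{ik},\qquad F_{ii}+F_{jj}-2F_{ij}=\sum_{i\le k,l<j}\Omega_{kl}\quad(i<j).$$
Lastly, $4(\Gamma(\mathbf y')-\Gamma(\mathbf y))=\sum_{i,j\text{ odd}}\Omega_{ij}-\sum_iF_{ii}=O(1)$, because $F_{ii}=O(1/d)$. Lemma 3 completes the proof. ∎

Write $X\simeq Y$ if the laws of $X$ and $Y$ can be coupled so that $X-Y=o_{\mathbb P}(1)$. Recall that $\delta_{ab}=\log_d(|a-b|^{1/2}|G_{ab}|)$.

**Lemma 5.** *For distinct inner sites $a,b,c$,*
$$\delta_{ab}-\delta_{ac}\simeq\delta_{bc}\simeq-\delta_{bc},\qquad\mathbb P(|\delta_{bc}|>2)\to0.$$

*Proof.* Put $\Lambda(\cdot)=\log_dZ(\mathbf x^*,\cdot)$. By (1) and Lemma 4,
$$\delta_{ab}-\delta_{ac}=\Lambda(\phi^{ab})-\Lambda(\phi^{ac})+o_{\mathbb P}(1),\qquad\delta_{c,c+1}=o_{\mathbb P}(1).$$

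For a sequence $\xi$, form $\xi^i$ by deleting entry $i$, negating all later entries, and lowering their indices by one. Then $\phi^{ab}=(\phi^a)^{\bar b}$, where $\bar b=b-\mathbf 1_{a<b}$. The law of $\phi^a$ is the same for all inner $a$. Let $\xi$ have this law, and put $\Theta_{ij}=\Lambda(\xi^i)-\Lambda(\xi^j)$. We obtain
$$\delta_{ab}-\delta_{ac}\simeq\Theta_{\bar b\bar c}.$$

For $i<j$, take $(a,b,c)$ equal to $(j+1,i,j)$, then $(i,i+1,j+1)$, then $(i+1,i,i+2)$. This gives
$$\Theta_{ij}\simeq\delta_{i,j+1},\qquad\Theta_{ij}\simeq-\delta_{i,j+1},\qquad\Theta_{i,i+1}=o_{\mathbb P}(1).$$
For $b<c$, it follows that $\Theta_{\bar b\bar c}=\Theta_{b,c-1}+o_{\mathbb P}(1)\simeq\pm\delta_{bc}$, with either sign. The case $b>c$ is symmetric.

Finally, $\|G\|\preceq d$ gives $\delta_{bc}\le3/2+o_{\mathbb P}(1)$. The symmetry of the law gives the matching lower bound. ∎

### A.3 The Mass Analysis of the Green Matrix

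Define
$$M_a(\ell)=\sum_{|k-a|\le\ell}(\psi^a_k)^2,\qquad\Pi_{a|bc}=\frac{|a-b||G_{ab}|\cdot|a-c||G_{ac}|}{|b-c||G_{bc}|}.$$
The function $M_a$ is nondecreasing, and $M_a(0)=1$.

**Lemma 6.**

*(i) If $a$ is a uniform inner site and $0\le\ell\le\ell'$, then $M_a(\ell')\preceq\frac{\ell'+1}{\ell+1}M_a(\ell)$.*

*(ii) For distinct inner $a,b,c$ and a deterministic set $S$ of sites with $a\notin S$,*
$$\sum_{k\in S}G_{ak}^2\preceq\Pi_{a|bc}\sum_{k\in S}\Big(\frac1{|a-k|}+\frac1{|a-b|}+\frac1{|a-c|}\Big).$$

*(iii) Let $a$ be inner and $1\le\ell\le d$. If $b$ is uniform among the inner sites with $0<|b-a|\le\ell$, then $\ell^2G_{ab}^2\preceq M_a(\ell)M_b(2\ell)$.*

*Proof of (i).* For any probability measure $\mu$ on the sites, cutting the sites into intervals of $\lfloor\ell\rfloor+1$ points shows that
$$\sum_a\mu(a)\,\frac{\mu([a-\ell',a+\ell'])}{\mu([a-\ell,a+\ell])}\le C\,\frac{\ell'+1}{\ell+1}.$$
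So the sites where the ratio exceeds $d^\varepsilon(\ell'+1)/(\ell+1)$ carry mass at most $Cd^{-\varepsilon}$.

Apply this to $\mu=\psi_j^2$ in (6), with energies restricted to an interval $I$, and sum over $a$. Divide by $|I|$ and shrink $I$ to $\{0\}$. The integrand is continuous in $E$, because the law of $\phi-E$ is continuous in total variation. We get
$$\frac1d\sum_a\mathbb E\Big[\rho_a(\Sigma_a)\,;\ M_a(\ell')>d^\varepsilon\tfrac{\ell'+1}{\ell+1}M_a(\ell)\Big]\le Cd^{-\varepsilon}.$$
Tightness of $\Sigma_a$ lets us remove the weight $\rho_a(\Sigma_a)$.

*Proof of (ii).* As a function of $\phi_k$, the entry $G_{ab}$ is fractional linear, with derivative $-G_{ak}G_{kb}$. It is therefore injective or constant. Integrating over $\phi_k$ gives
$$\mathbb E\Big[\frac{|G_{ak}G_{kb}|}{|G_{ab}|}\,;\ d^{-3}\le|G_{ab}|\le d^3\Big]\le C\log d.\tag{9}$$
The event in (9) has probability tending to one, by Lemma 5.

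The antisymmetric matrix $[ab]=(x_a-x_b)G_{ab}$ has rank at most two, as in the Christoffel–Darboux formula. Indeed, the polynomial $(x-x_a)\,v(x_a)^\top\mathsf K^{-1}v(x)$ has degree at most $N$. For the weights $w_k\phi_k$, it is orthogonal to all polynomials of degree at most $N-2$. Since $\mathsf K$ is invertible, such polynomials form a plane.

Hence $[ak][bc]-[bk][ac]+[ck][ab]=0$. Multiplying by $[ak]$, we find
$$G_{ak}^2\le\left|\frac{[ab][ac]}{[bc]}\right|\sum_{e\in\{b,c\}}\frac{|x_e-x_k|}{|x_a-x_k||x_a-x_e|}\cdot\frac{|G_{ak}G_{ke}|}{|G_{ae}|}.$$
The middle fraction is at most $|x_a-x_k|^{-1}+|x_a-x_e|^{-1}$. Sum over $k\in S$, and apply (9) with Markov's inequality.

*Proof of (iii).* Let $B=\{k:|k-a|\le\ell\}$ and $\eta=1/\ell$. Let $\tilde G$ be the Green matrix for $\phi-\mathrm i\eta\mathbf 1_B$, and put $Y=\operatorname{Im}\tilde G_{aa}$. The $B\times B$ blocks satisfy $\tilde G_B=G_B(1-\mathrm i\eta G_B)^{-1}$. Hence
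$$Y=\eta\sum_{k\in B}|\tilde G_{ak}|^2\le\eta\sum_{k\in B}G_{ak}^2=\eta\,G_{aa}^2M_a(\ell).\tag{10}$$

Almost surely, $\tilde G$ exists and $Y>0$ for all values of $(\phi_k)_{k\in B}$. A kernel vector would vanish on $B$ and make $P\Phi P$ singular for all such values. Similarly, $Y=0$ would force $G_{aa}=0$ for all such values.

Since $\partial_{\phi_k}\tilde G_{aa}=-\tilde G_{ak}^2$, the equality in (10) gives $\sum_{k\in B}|\partial_{\phi_k}\log Y|\le\ell$. Averaging over $b$, we obtain
$$\mathbb E\int|\partial_{\phi_b}\log Y|\,\rho_b(\phi_b)\,d\phi_b\le C.$$
Both $\phi_b$ and $\Sigma_b$ are tight, and $\rho_b$ is bounded below on compact sets. So the value $Y'$ of $Y$ at $\phi_b=\Sigma_b$ satisfies $Y'\preceq Y$.

At that value, $P\Phi\psi^b=0$, so $\psi^b=-\mathrm i\eta\,\tilde G\mathbf 1_B\psi^b$. The Cauchy–Schwarz inequality gives
$$(G_{ab}/G_{bb})^2=(\psi^b_a)^2\le\eta\,Y'M_b(2\ell).$$
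Combine this with (10) and the tightness of $G_{aa}$ and $G_{bb}$. ∎

Now let $a$ be a uniform inner site. Say that a random site is *at scale $s$* if, given $a$, it is uniform among the other inner sites within distance $d^s$. Such sites are drawn independently of each other and of $\phi$.

**Lemma 7.** *For each $s\in(0,1]$, we have $M_a(d^s)=d^{s/2+o_{\mathbb P}(1)}$. For $b,c$ at scale $1$, we have $\Pi_{a|bc}=d^{1/2+o_{\mathbb P}(1)}$ and $\delta_{ab}=o_{\mathbb P}(1)$.*

*Proof.* Put
$$z(s)=\log_dM_a(d^s)-\frac s2,\qquad\zeta_{a|bc}=\delta_{ab}+\delta_{ac}-\delta_{bc}.$$
By monotonicity and Lemma 6(i), for $0<s\le t\le1$,
$$|z(s)|\le\frac s2+o_{\mathbb P}(1),\qquad|z(t)-z(s)|\le\frac{t-s}2+o_{\mathbb P}(1).\tag{11}$$

*Step 1: the mass is determined by three entries.* Let $b$ be at scale $s$, let $c$ be at scale $t\ge s$, and put $\ell=d^s$. Then $|a-b|=d^{s+o_{\mathbb P}(1)}$, while $|a-c|$ and $|b-c|$ are $d^{t+o_{\mathbb P}(1)}$.

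Both $|G_{aa}|$ and $|G_{a,a+1}|$ are $d^{o_{\mathbb P}(1)}$, so $M_a(\ell)\preceq\sum_{0<|k-a|\le\ell}G_{ak}^2$. The same holds at $b$. Lemma 6(ii) therefore gives
$$M_a(\ell)\preceq\Pi_{a|bc},\qquad M_b(2\ell)\preceq\Pi_{b|ac}.$$
By Lemma 6(iii),
$$\Pi_{a|bc}\,\Pi_{b|ac}=|a-b|^2G_{ab}^2\preceq M_a(\ell)M_b(2\ell).$$
So both upper bounds are sharp. Taking logarithms,
$$\log_d\Pi_{a|bc}-s/2=\zeta_{a|bc}+o_{\mathbb P}(1)=z(s)+o_{\mathbb P}(1).\tag{12}$$

*Step 2: orthogonality.* Truncate every $\delta$ and every $z$ to $[-2,2]$. By Lemma 5 and (11), this changes each of them only with probability $o(1)$. The errors in (11), and the difference $\zeta_{a|bc}-z(s)$, now tend to zero in $L^2$. Below, norms and inner products are in $L^2$ over both $\phi$ and the sites.

For any three distinct inner sites, Lemma 5 gives
$$\langle\zeta_{a|bc},\zeta_{c|ab}\rangle=\|\delta_{ac}\|^2-\|\delta_{ba}-\delta_{bc}\|^2=o(1).\tag{13}$$

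Fix $n$. Draw $b$ at scale $s$ and $c_1,\dots,c_n$ at scale $t\ge s$, and put $y_i=2\delta_{ac_i}-z(t)$. We use the identity $\zeta_{a|bc}+\zeta_{c|ab}=2\delta_{ac}$ together with (12). Up to $o(1)$ in $L^2$,
$$\zeta_{c_i|ac_j}=y_i\quad(i\ne j),\qquad\zeta_{a|bc_i}=z(s),\qquad\zeta_{c_i|ab}=y_i+z(t)-z(s).$$
By (13),
$$\langle y_i,y_j\rangle=o(1)\quad(i\ne j),\qquad\langle z(s),\,y_i+z(t)-z(s)\rangle=o(1).$$
The first relation shows that the average of the $y_i$ has norm at most $6n^{-1/2}+o(1)$. Average the second relation over $i$. Let $d\to\infty$ and then $n\to\infty$. This yields
$$\langle z(s),\,z(t)-z(s)\rangle=o(1).$$

*Step 3: conclusion.* Split $[0,t]$ into $m$ equal parts. By Step 2, the squared norms of the increments of $z$ add up. By (11), each is at most $(t/2m)^2+o(1)$. Therefore
$$\|z(t)\|^2\le\frac{t^2}{4m}+o(1).$$
Since $m$ is arbitrary, $z(t)\to0$. The claim for $\Pi_{a|bc}$ follows from (12). At scale $1$, the three sites are exchangeable when they are distinct, so $2\delta_{ab}=\zeta_{a|bc}+\zeta_{b|ac}=o_{\mathbb P}(1)$. ∎

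### A.4 From the Green Matrix to the Eigenmatrices

Fix $\sigma>0$ small in terms of $\varepsilon$ and $\tau$. Let $S_a$ be the set of sites $k\ne a$ with $k\equiv\pm a\pmod{2q}$. For a nonzero vector $\psi$, put $\mu=\psi^2/\|\psi\|^2$. Call a site $a$ *good* for $\psi$ if:

- **(G1)** inequality (2) holds with $\sigma$ in place of $\varepsilon$;
- **(G2)** $\mu(S_a)\le d^\sigma\mu(a)$;
- **(G3)** $\mu$ has property (d) with $\sigma$ in place of $\varepsilon$.

**Most sites are good for their own column.** Let $a$ be a uniform inner site, and take $\kappa<\sigma/4$. Lemma 7 on a finite grid of scales, together with monotonicity, gives (G1) for $\psi^a$ with probability tending to one.

The same lemma gives $(\psi^a_b)^2/\|\psi^a\|^2=d^{-3/2+o_{\mathbb P}(1)}$ for a uniform inner $b$. Markov's inequality then gives (G3).

For each $h\ne0$, the probability that $a+h\in S_a$ is $O(1/q)$, unless $2q$ divides $h$. Hence $\mathbb E\sum_{k\in S_a}|a-k|^{-1}\le C(\log d)/q$. Also $|S_a|\le Cd/q$. Lemma 6(ii), with $b,c$ at scale $1$, gives
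$$\sum_{k\in S_a}(\psi^a_k)^2\preceq\frac{\sqrt d}{q}\le1,$$
which proves (G2).

Letting $\kappa\to0$, we conclude that a uniform site $a$ is good for $\psi^a$ with probability tending to one.

**Transfer to eigenvectors.** Fix $K$ and let $I=[-KJ/d,KJ/d]$. For $E\in I$, the density of $\phi-E$ with respect to $\phi$ has second moment at most $e^{(d+1)E^2}=O(1)$. So the last conclusion also holds for $\psi^a(E)$, uniformly over $E\in I$.

Let $\beta(\psi)$ be the $\mu$-mass of the sites that are not good for $\psi$. By (6),
$$\mathbb E\sum_{\lambda_j\in I}\beta(\psi_j)=o(d|I|)=o(J).\tag{14}$$

We also need $I$ to contain $J$ eigenvalues. Use (6) with $F=\mathbf 1\{\lambda\in I,\ N_I\le J\}$, and sum over $a$. If $N_I<J$, then changing a single $\phi_a$ leaves $N_I\le J$, by interlacing. Hence
$$J\ge\sum_a\int_I\mathbb E\big[\rho_a(\Sigma_a(E))\,;\ N_I<J\big]\,dE.$$
Given $\varepsilon_0>0$, Lemma 2 provides $\rho_0>0$, independent of $K$, with $\mathbb P(\rho_a(\Sigma_a(E))<\rho_0)\le\varepsilon_0$. It follows that
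$$\mathbb P(N_I<J)\le\varepsilon_0+\frac C{K\rho_0}.$$

So for large $K$, with probability close to one, the $J$ eigenvalues of $T/\sqrt{2d}$ nearest zero all lie in $I$. Apply (14) in both symmetry classes. With probability tending to one, all but $\varepsilon J$ of the vectors $u^{(1)},\dots,u^{(J)}$ have $\beta\le\sigma$.

Fix such a vector $u$. Properties (c) and (d) are immediate. Each good site has mass between $d^{-1/2-\sigma}$ and $d^{-1/2+\sigma}$, and the other sites have total mass at most $\sigma$. This gives (b).

**The rank.** We use the Cooley–Tukey factorization. That its twiddle factor has small numerical rank is also the basis of Chen, Stoudenmire and White (2023).

Arrange the Fourier coefficients as $U_{br}=\hat u_{2qb+r}$, with $0\le b<p$ and $0\le r<2q$. Fourier inversion reads
$$\mathrm{mat}(u)=\big[(F_1U)\circ W\big]F_2,$$
where $\circ$ is the entrywise product and
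$$(F_1)_{sb}=\frac{e^{2\pi\mathrm isb/p}}{\sqrt p},\qquad W_{sr}=e^{2\pi\mathrm i(s/p)(r/2q)},\qquad(F_2)_{rt}=\frac{e^{\pi\mathrm irt/q}}{\sqrt{2q}}.$$
The matrix $F_1$ is unitary, and $F_2$ has orthonormal columns.

Let $U'$ keep the entries $\hat u_k$ for which $k$ or $-k$ is a good site. Put $X'=[(F_1U')\circ W]F_2$. Then $\|\mathrm{mat}(u)-X'\|_F^2\le\sigma$.

*Upper bound.* By (G1), each nonzero row of $U'$, together with its two cyclic neighbors, has squared norm at least $\frac12d^{-\sigma}p^{-1/2}$ in $U$. So $U'$ has at most $6d^\sigma\sqrt p$ nonzero rows.

Truncate the Taylor series of $W$ after $\lceil\log d\rceil$ terms. Each term has rank one, and the entrywise error is $o(1)$. Hence $\mathrm{mat}(u)$ is within Frobenius distance $\sqrt\sigma+o(1)$ of a matrix of rank $O(d^\sigma\sqrt p\log d)$.

*Lower bound.* By (G1), each row of $U'$ has squared norm at most $Cd^\sigma p^{-1/2}$. By (G1) and (G2), each column of $U'$ has at most $Cd^{3\sigma}$ nonzero entries. Applying the Cauchy–Schwarz inequality row by row gives $\|U'\|^2\le Cd^{4\sigma}p^{-1/2}$.

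Each Taylor term of $W$ acts by diagonal contractions on the left and right, so $\|X'\|\le e^{2\pi}\|U'\|$. Therefore
$$\Big(\sum_{i\le k}s_i(\mathrm{mat}(u))^2\Big)^{1/2}\le C\sqrt k\,d^{2\sigma}p^{-1/4}+\sqrt\sigma.$$
For $\sigma<\min\{\varepsilon/5,\ \tau/4,\ (1-\tau)/2\}$ and large $d$, the two bounds give (a). This completes the proof of Theorem 1. ∎
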